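\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gtil}{\widetilde G}
\newcommand{\res}{\mathsf{Res}}
\newcommand{\rms}[1]{\|#1\|_{\E}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
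\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Simplifying the Anytime Last-Iterate Analysis of Anchored Algorithms\\ for Stochastic Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kim and Alacaoglu that the single-call stochastic Halpern method has an anytime $O(t^{-1/4})$ last-iterate rate for monotone variational inequalities. The algorithm, parameters and assumptions are unchanged, so the feasible set and the variance may both be unbounded. We compare the method with a noiseless run that keeps the same anchor but starts at a solution. Along this run, the regularized residual stays in a fixed ball. This one invariant replaces the separate analyses of boundedness, consecutive differences and the first step, and the noise is then handled by a telescoping sum. The same tools also recover their $O(t^{-1/2})$ rate with variance reduction.
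\end{abstract}

\section{Introduction}
We consider the problem of finding $\bz^\star\in\R^d$ such that
\begin{equation}\label{eq:inclusion}
0\in A(\bz^\star),\qquad A:=G+\partial r,
\end{equation}
for a monotone, $L$-Lipschitz operator $G$ and a proper, closed, convex function $r$. Equilibria of monotone games and saddle points of constrained convex-concave problems are of this form. In a game with noisy feedback, the players see one sample of $G$ per round and do not know when play will stop. One therefore wants a bound that holds for the current iterate at every time $t$.

Kim and Alacaoglu \cite[Theorem 2.1]{KA26} proved such a bound, of order $t^{-1/4}$, for the stochastic forward-backward method with Halpern anchoring \cite{Hal67}. This note gives a simpler proof of their theorem.

\paragraph{Optimality measures.} The theorem concerns the norm of the gradient mapping
\[
\mathcal G_\rho(\bz)=\rho^{-1}\big(\bz-\prox_{\rho r}(\bz-\rho G(\bz))\big),\qquad \rho=1/L.
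\]
We also use the tangent residual $\res(\bz)=\inf_{\bg\in A(\bz)}\|\bg\|$. When $r$ is the indicator of a closed convex set $Z$, the gap restricted to a nonempty compact set $\mathcal U\subseteq Z$ is $\gap_{\mathcal U}(\bz)=\max_{\bu\in\mathcal U}\langle G(\bz),\bz-\bu\rangle$.

\paragraph{Related works.} Without noise, the anchored gradient method of Ryu, Yuan and Yin \cite{RYY19} was shown to have the rate $O(t^{-1/2})$ by Surina et al.\ \cite{SST26} and Chen \cite{Che26} for $r=0$, and by Cai and Zheng \cite{CZ26} for inclusions. All three proofs begin by bounding the iterates. Then \cite{SST26,CZ26} estimate consecutive differences, while \cite{Che26} shows that each step contracts the Tikhonov-regularized residual. For the link between anchoring and Tikhonov regularization in continuous time, see \cite{BN24}.

With noise, Sohrabi et al.\ \cite{SYL26} obtained the anytime rate $O(t^{-1/4})$ for $r=0$ by comparing the iterates with a noiseless reference sequence. Zheng, Li and So \cite{ZLS26} also used this comparison for unconstrained problems, and obtained an anytime $O(t^{-1/5})$ gap bound with constraints. The proof in \cite{KA26} combines the comparison with the deterministic analysis of \cite{CZ26}. It is the only earlier proof we know of the theorem in this generality.

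For two-point oracles, the rate $O(t^{-1/2})$ is proved in \cite[Theorem 3.2]{KA26} and, with other parameters and bounded variance, by Lee and Kim \cite{LK26}. Their potential function contains a noisy version of the regularized residual used below, and it bounds the tangent residual directly.

\paragraph{Context and Contributions.} We keep the idea of a noiseless reference sequence from \cite{SYL26}, but use a different sequence and a different analysis of it. Our sequence $\bw_t$ is anchored at $\bz_0$ and \emph{starts at $\bz^\star$}. It comes with vectors $\bg_t\in A(\bw_t)$ that satisfy
\begin{equation}\label{eq:invariant}
\|\bw_t-\bz_0+\gamma_t\bg_t\|\le\|\bz^\star-\bz_0\|\qquad\text{for all }t\ge0,
\end{equation}
where $\gamma_t\asymp t^{1/4}$ is the step size divided by the anchoring weight. At $t=0$ this is an equality, with $\bg_0=0$. By monotonicity, \eqref{eq:invariant} bounds both $\bw_t$ and $\gamma_t\bg_t$. The bound on $\gamma_t\bg_t$ is the desired rate for the reference sequence, and it is also what controls the error in passing from $\gamma_t$ to $\gamma_{t+1}$. So \eqref{eq:invariant} propagates by itself, with no preliminary estimates.

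The closest precedents for the two ingredients of this induction are \cite{Che26} and \cite{LK26}, as we indicate in Section~\ref{sec:reference}. Our contribution is the choice of reference sequence, the invariant \eqref{eq:invariant}, and the resulting proof. The rates themselves are not new. Table~\ref{tab:comparison} lists what is saved.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{In \cite{KA26}} & \textbf{Here}\\
\midrule
Invariant \eqref{eq:invariant} & not used & one induction, trivial base case\\
Boundedness of the reference & induction, separate first step (Lemma 2.5) & read off from \eqref{eq:invariant}\\
Decay of consecutive differences & induction, separate first step (Lemma 2.6) & not needed\\
Residual of the reference & from the two rows above (Lemma 2.6) & read off from \eqref{eq:invariant}\\
Distance to the reference & induction (Lemma 2.7) & telescoping sum\\
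Passage to $\mathcal G_\rho$ & comparison and Lipschitz bounds (Lemma D.3) & one use of nonexpansiveness\\
Parameter estimates & four estimates (Fact D.4) & the line \eqref{eq:parameters}\\
\bottomrule
\end{tabular}
\caption{\small The two proofs of Theorem~\ref{th:main}.}
\label{tab:comparison}
\end{table}

\subsection{Assumptions}
The hypotheses are those of \cite{KA26}.

\begin{assumption}\label{asp:problem}
Problem \eqref{eq:inclusion} has a solution $\bz^\star$, and $r\colon\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex. For some $L>0$ and all $\bx,\by\in\R^d$, we have $\langle G(\bx)-G(\by),\bx-\by\rangle\ge0$ and $\|G(\bx)-G(\by)\|\le L\|\bx-\by\|$.
\end{assumption}

The starting point $\bz_0\in\dom r$ is deterministic. We write $\mathcal F_t$ for the $\sigma$-algebra generated by the samples $\xi_0,\dots,\xi_{t-1}$, and $\E_t$ for expectation conditional on it.

\begin{assumption}\label{asp:noise}
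There are $B,\sigma\ge0$ such that, for all $t\ge0$,
\[
\E_t[\gtil(\bz_t,\xi_t)]=G(\bz_t),\qquad
\E_t\|\gtil(\bz_t,\xi_t)-G(\bz_t)\|^2\le B^2\|\bz_t-\bz_0\|^2+\sigma^2.
\]
\end{assumption}

\paragraph{Notation.} Put $R=\|\bz_0-\bz^\star\|$, and let $\rms{X}=(\E\|X\|^2)^{1/2}$ be the mean-square norm of a random vector. We use three textbook facts \cite{BC17}: $\partial r$ is monotone, $\prox_{\eta r}$ is nonexpansive, and $\bw=\prox_{\eta r}(\bx)$ exactly when $\bx-\bw\in\eta\,\partial r(\bw)$. By the first, $A$ is monotone. By the last, for every $\eta>0$,
\begin{equation}\label{eq:prox}
\bg\in A(\bw)\iff \bw=\prox_{\eta r}\big(\bw-\eta G(\bw)+\eta\bg\big).
\end{equation}

\section{The Single-Call Algorithm}\label{sec:single}
We recall the method and state the main theorem of \cite{KA26} with explicit constants.

\begin{algorithm}[h]
\caption{Stochastic Halpern method with one call per iteration \cite[Algorithm 1]{KA26}}
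\label{alg:single}
\begin{algorithmic}[1]
\REQUIRE $\bz_0\in\dom r$, $a\ge2$, $H=\sqrt{L^2+2B^2}$, $\beta_t=\frac a{t+a}$, $\eta_t=\frac1{H(t+a)^{3/4}}$
\FOR{$t=0,1,\dots$}
\STATE $\bz_{t+1}=\prox_{\eta_tr}\big((1-\beta_t)\bz_t+\beta_t\bz_0-\eta_t\gtil(\bz_t,\xi_t)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{asp:problem} and~\ref{asp:noise}, the iterates of Algorithm~\ref{alg:single} satisfy, for all $t\ge1$,
\[
\E\|\mathcal G_{1/L}(\bz_t)\|\le\sqrt{\E\|\mathcal G_{1/L}(\bz_t)\|^2}
\le\frac{9a\sqrt{L^2+2B^2}\,\|\bz_0-\bz^\star\|+5\sigma}{t^{1/4}}.
\]
\end{theorem}

Thus $O(\varepsilon^{-4})$ samples suffice for accuracy $\varepsilon$. The gap bound \cite[Corollary 2.2]{KA26} follows from the same estimates, as shown in Appendix~\ref{app:gap}.

\begin{corollary}\label{cor:gap}
If, in addition, $r$ is the indicator of a closed convex set $Z$, then $\E[\gap_{\mathcal U}(\bz_t)]\le O(t^{-1/4})$ for each nonempty compact $\mathcal U\subseteq Z$.
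\end{corollary}

We next state the lemmas behind Theorem~\ref{th:main}. The theorem and the lemmas are proved in Appendix~\ref{app:single}.

\subsection{An Invariant for the Deterministic Sequence}\label{sec:reference}
Define
\[
F_t(\bx)=(1-\beta_t)\bx+\beta_t\bz_0-\eta_tG(\bx),\qquad
\gamma_t=\frac{\eta_t}{\beta_t},\qquad
q_t=\sqrt{(1-\beta_t)^2+\eta_t^2L^2}.
\]
When $\|F_t(\bx)-F_t(\by)\|^2$ is expanded, the cross term is nonpositive because $G$ is monotone and $\beta_t\le1$. Hence
\begin{equation}\label{eq:forward}
\|F_t(\bx)-F_t(\by)\|\le q_t\|\bx-\by\|.
\end{equation}
For the parameters of Algorithm~\ref{alg:single}, writing $n=t+a$, we have $\gamma_t=n^{1/4}/(aH)$ and
\begin{equation}\label{eq:parameters}
q_t^2+2B^2\eta_t^2=\Big(1-\frac an\Big)^2+\frac1{n^{3/2}}\le\Big(1-\frac2n\Big)+\frac1n=1-\frac1n,
\qquad
\frac{\gamma_{t+1}}{\gamma_t}=\Big(1+\frac1n\Big)^{1/4}\le1+\frac1{4n}.
\end{equation}

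For $\bg\in A(\bw)$, we call $\bw-\bz_0+\gamma\bg$ the \emph{regularized residual}. The first lemma says that it controls both $\bw$ and $\bg$. This is Minty's classical inequality \cite{Min62} applied at a solution. A bound of the same kind on $\bg$ is used in \cite[Theorem 4.1]{LK26}.

\begin{lemma}\label{lem:minty}
Under Assumption~\ref{asp:problem}, if $\bg\in A(\bw)$ and $\gamma>0$, then
\[
\max\{\|\bw-\bz^\star\|,\ \gamma\|\bg\|\}\le\|\bw-\bz_0+\gamma\bg\|+R.
\]
\end{lemma}

The second says that a noiseless step multiplies the norm of the regularized residual by at most $q_t$. For $r=0$ this appears in the proof of \cite[Theorem 1]{Che26}. To include $r$, we use the subgradient selected by the proximal step, as in \cite{CZ26}.

\begin{lemma}\label{lem:step}
Let $G$ be monotone and $L$-Lipschitz, $\beta_t\in(0,1]$, $\eta_t>0$, and $\bw^+=\prox_{\eta_tr}(F_t(\bw))$. Then
\begin{align}
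\beta_t\|\bw^+-\bz_0+\gamma_t\bg^+\|&\le q_t\|\bw^+-\bw\|&&\text{for some }\bg^+\in A(\bw^+),\label{eq:after}\\
\|\bw^+-\bw\|&\le\beta_t\|\bw-\bz_0+\gamma_t\bg\|&&\text{for every }\bg\in A(\bw).\label{eq:before}
\end{align}
\end{lemma}

The reference sequence is never computed, so it may depend on $\bz^\star$. We set
\begin{equation}\label{eq:reference}
\bw_0=\bz^\star,\qquad \bg_0=0,\qquad \bw_{t+1}=\prox_{\eta_tr}(F_t(\bw_t)),
\end{equation}
and let $\bg_{t+1}\in A(\bw_{t+1})$ be the vector given by \eqref{eq:after}.

\begin{lemma}\label{lem:invariant}
Under Assumption~\ref{asp:problem}, the sequence \eqref{eq:reference} satisfies the invariant \eqref{eq:invariant}. Consequently, for all $t\ge0$,
\[
\|\bw_t-\bz_0\|\le3R,\qquad \|\bg_t\|\le\frac{2R}{\gamma_t}=\frac{2aHR}{(t+a)^{1/4}}.
\]
\end{lemma}

\subsection{Distance between the Stochastic and Deterministic Sequences}
The remaining step is the comparison of \cite{SYL26}, with the growing variance absorbed as in \cite[Lemma 2.7]{KA26}. Here the two sequences start at distance $R$ from each other. This adds only $O(R^2/t)$ to the mean squared distance, which is of lower order.

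\begin{lemma}\label{lem:tracking}
Under Assumptions~\ref{asp:problem} and~\ref{asp:noise}, for all $t\ge1$,
\[
\E\|\bz_t-\bw_t\|^2\le\frac{(a+17)R^2+2\sigma^2/H^2}{\sqrt t}.
\]
\end{lemma}

\section{The Algorithm with STORM Variance Reduction}\label{sec:storm}
This section is not needed for Theorem~\ref{th:main}. It shows that Lemmas~\ref{lem:minty} and~\ref{lem:step} also give the second rate of \cite{KA26}, which is proved there by a separate argument. The method now uses the STORM estimator \cite{CO19} and a stronger oracle.

\begin{algorithm}[h]
\caption{Halpern method with the STORM estimator \cite[Algorithm 2]{KA26}}
\label{alg:storm}
\begin{algorithmic}[1]
\REQUIRE $\bz_0\in\dom r$, $H=\max\{2L,\,4\sqrt{1024\Lambda^2+4+16B^2}\}$, $\beta_t=\frac1{t+1}$, $\eta_t=\frac1{H\sqrt{t+1}}$
\FOR{$t=0,1,\dots$}
\STATE $\bv_t=\gtil(\bz_t,\xi_t)+\frac t{t+1}\big(\bv_{t-1}-\gtil(\bz_{t-1},\xi_t)\big)$, with the second term omitted for $t=0$
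\STATE $\bz_{t+1}=\prox_{\eta_tr}\big((1-\beta_t)\bz_t+\beta_t\bz_0-\eta_t\bv_t\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{asp:storm}
Each fresh sample $\xi$ gives unbiased estimates $\gtil(\bx,\xi)$ and $\gtil(\by,\xi)$ at any two points. They satisfy $\E_\xi\|\gtil(\bx,\xi)-\gtil(\by,\xi)\|^2\le\Lambda^2\|\bx-\by\|^2$, and $\E_\xi\|\gtil(\bz_0,\xi)\|^2<\infty$.
\end{assumption}

This implies Assumption~\ref{asp:noise}, and $B,\sigma$ still denote constants for which that assumption holds.

\begin{theorem}\label{th:storm}
Under Assumptions~\ref{asp:problem} and~\ref{asp:storm}, the iterates of Algorithm~\ref{alg:storm} satisfy, for all $t\ge1$,
\[
\sqrt{\E[\res(\bz_t)^2]}\le\frac{5H\max\{\sigma,4\|\bz_0-\bz^\star\|\}}{\sqrt t}.
\]
\end{theorem}

In \cite[Theorem 3.2]{KA26} the bound is stated for $\E[\res(\bz_t)]$, with $27$ in place of $5$. The proof in Appendix~\ref{app:storm} applies the two lemmas to the iterates themselves. It is close in spirit to the potential argument of \cite{LK26}.

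\section{Conclusions}
The anytime $O(t^{-1/4})$ rate of \cite{KA26} follows from one invariant and one telescoping sum, once the reference sequence is started at a solution. The proof uses $r$ only through the monotonicity of $\partial r$ and the properties of its resolvent. It therefore applies unchanged when $\partial r$ is replaced by any maximally monotone operator. We have not optimized the absolute constants.

\section*{AI Usage Disclosure}
This note, including its proofs, was written by an AI system.

\newpage
\appendix

\section{Analysis of Algorithm~\ref{alg:single}}\label{app:single}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\rho=1/L$. By \eqref{eq:prox}, $\bw_t=\prox_{\rho r}(\bw_t-\rho G(\bw_t)+\rho\bg_t)$. The triangle inequality through $\bw_t$ and nonexpansiveness give
\[
\rho\|\mathcal G_\rho(\bz_t)\|
\le\|\bz_t-\bw_t\|+\big\|\bw_t-\bz_t-\rho\big(G(\bw_t)-G(\bz_t)\big)+\rho\bg_t\big\|
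\le3\|\bz_t-\bw_t\|+\rho\|\bg_t\|.
\]
Lemmas~\ref{lem:invariant} and~\ref{lem:tracking}, together with $L\le H$, now yield
\[
\rms{\mathcal G_\rho(\bz_t)}\le\|\bg_t\|+3L\rms{\bz_t-\bw_t}
\le\frac{(2a+3\sqrt{a+17})HR+3\sqrt2\,\sigma}{t^{1/4}}
\le\frac{9aHR+5\sigma}{t^{1/4}},
\]
where the last step uses $a\ge2$. The first inequality of the theorem is Jensen's.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:minty}}
Since $A$ is monotone and $0\in A(\bz^\star)$, we have $\langle\bg,\bw-\bz^\star\rangle\ge0$. Therefore
\[
\|\bw-\bz^\star\|^2+\gamma^2\|\bg\|^2\le\|\bw-\bz^\star+\gamma\bg\|^2\le\big(\|\bw-\bz_0+\gamma\bg\|+R\big)^2.\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:step}}
In terms of $F_t$, the equivalence \eqref{eq:prox} with $\eta=\eta_t$ says that, for any $\bx$ and $\bg$,
\begin{equation}\label{eq:proxF}
\bg\in A(\bx)\iff\bx=\prox_{\eta_tr}\big(F_t(\bx)+\beta_t(\bx-\bz_0+\gamma_t\bg)\big).
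\end{equation}
Take $\bx=\bw$ and compare with $\bw^+=\prox_{\eta_tr}(F_t(\bw))$. Nonexpansiveness gives \eqref{eq:before}. Next, define $\bg^+$ by
\[
\beta_t(\bw^+-\bz_0+\gamma_t\bg^+)=F_t(\bw)-F_t(\bw^+).
\]
Then \eqref{eq:proxF} with $\bx=\bw^+$ shows that $\bg^+\in A(\bw^+)$, and \eqref{eq:forward} gives \eqref{eq:after}.\qed

\subsection{Proof of Lemma~\ref{lem:invariant}}
At $t=0$, \eqref{eq:invariant} is an equality. Assume it at time $t$, and let $n=t+a$. By Lemma~\ref{lem:step} and \eqref{eq:parameters},
\[
\|\bw_{t+1}-\bz_0+\gamma_t\bg_{t+1}\|\le q_tR\le\sqrt{1-\frac1n}\;R\le\Big(1-\frac1{2n}\Big)R.
\]
Lemma~\ref{lem:minty} then gives $\gamma_t\|\bg_{t+1}\|\le2R$. Since $0\le\gamma_{t+1}-\gamma_t\le\gamma_t/(4n)$ by \eqref{eq:parameters},
\[
\|\bw_{t+1}-\bz_0+\gamma_{t+1}\bg_{t+1}\|\le\Big(1-\frac1{2n}\Big)R+\frac{2R}{4n}=R.
\]
This proves \eqref{eq:invariant}. By Lemma~\ref{lem:minty}, both $\|\bw_t-\bz^\star\|$ and $\gamma_t\|\bg_t\|$ are then at most $2R$, which gives the two stated bounds.\qed

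\subsection{Proof of Lemma~\ref{lem:tracking}}
We have $\bz_{t+1}=\prox_{\eta_tr}(F_t(\bz_t)-\eta_t\zeta_t)$, where $\zeta_t=\gtil(\bz_t,\xi_t)-G(\bz_t)$ satisfies $\E_t\zeta_t=0$. Nonexpansiveness, \eqref{eq:forward} and Assumption~\ref{asp:noise} give
\begin{align*}
\E_t\|\bz_{t+1}-\bw_{t+1}\|^2
&\le q_t^2\|\bz_t-\bw_t\|^2+\eta_t^2\big(B^2\|\bz_t-\bz_0\|^2+\sigma^2\big)\\
&\le(q_t^2+2B^2\eta_t^2)\|\bz_t-\bw_t\|^2+\eta_t^2(18B^2R^2+\sigma^2),
\end{align*}
where the second line uses $\|\bz_t-\bz_0\|^2\le2\|\bz_t-\bw_t\|^2+2(3R)^2$, from Lemma~\ref{lem:invariant}. Put $d_t=\E\|\bz_t-\bw_t\|^2$ and $V=9R^2+\sigma^2/H^2$. Take expectations, multiply by $t+a$, and use \eqref{eq:parameters} and $2B^2\le H^2$:
\[
(t+a)\,d_{t+1}\le(t+a-1)\,d_t+\frac V{\sqrt{t+a}}.
\]
This telescopes. Since $d_0=R^2$ and $\sum_{k=0}^{t-1}(k+a)^{-1/2}\le2\sqrt t$, we get for $t\ge1$
\[
t\,d_t\le(t+a-1)\,d_t\le(a-1)R^2+2V\sqrt t\le\big((a+17)R^2+2\sigma^2/H^2\big)\sqrt t.\tag*{\qedsymbol}
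\]

The proof of Theorem~\ref{th:main} is now complete.

\begin{remark}
The statement in \cite{KA26} treats $a$ as a constant, but its proof gives a noise term that improves with $a$. To recover this, keep the factor $1-(a-1)/n$ in \eqref{eq:parameters}. Induction then gives $d_t\le\big(\sqrt a\,R^2+V/(a-\tfrac32)\big)/\sqrt{t+a}$, because $(1-\frac1{2n})n^{-1/2}\le(n+1)^{-1/2}$. The bound of Theorem~\ref{th:main} becomes an absolute constant times $\big(aHR+L\sigma/(H\sqrt a)\big)(t+a)^{-1/4}$.
\end{remark}

\section{Analysis of Algorithm~\ref{alg:storm}}\label{app:storm}

\begin{proof}[Proof of Theorem~\ref{th:storm}]
Here $\gamma_t=\sqrt{t+1}/H$ and $H\ge\max\{2L,128\Lambda,16B,8\}$. Put $U=\max\{4\sigma,16R\}$, so that $R\le U/16$ and $\sigma/H\le U/32$. Let $\be_t=\gamma_t(\bv_t-G(\bz_t))$.

Along each sample path, step $t$ is a noiseless step for the shifted operator $G(\cdot)+\be_t/\gamma_t$, which is monotone and $L$-Lipschitz. For $t\ge1$, apply \eqref{eq:after} to step $t-1$ and \eqref{eq:before} to step $t$. We obtain an $\mathcal F_t$-measurable $\bh_t\in A(\bz_t)$ such that, with $\by_t=\bz_t-\bz_0+\gamma_{t-1}\bh_t+\be_{t-1}$,
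\begin{equation}\label{eq:stormstep}
\|\by_t\|\le q_{t-1}\,t\,\|\bz_t-\bz_{t-1}\|,\qquad
(t+1)\|\bz_{t+1}-\bz_t\|\le\|\bz_t-\bz_0+\gamma_t\bh_t+\be_t\|.
\end{equation}
We show by induction that, for all $t\ge1$,
\begin{equation}\label{eq:stormind}
t\,\rms{\bz_t-\bz_{t-1}}\le U,\qquad\rms{\be_{t-1}}\le U/8.
\end{equation}
For $t=1$, we have $\rms{\be_0}\le\sigma/H$. Also, \eqref{eq:prox} at $\bz^\star$ and nonexpansiveness give $\|\bz_1-\bz^\star\|\le\frac32R+\|\be_0\|$, so $\rms{\bz_1-\bz_0}\le\frac52R+\sigma/H\le U$.

Assume \eqref{eq:stormind} at time $t$, and let $\theta=\gamma_t/\gamma_{t-1}=\sqrt{1+1/t}$. Then $\theta-1\le\frac1{2t}$. Moreover $\theta q_{t-1}\le1-\frac1{4t}$, because
\[
\theta^2q_{t-1}^2\le\Big(1+\frac1t\Big)\Big(\Big(1-\frac1t\Big)^2+\frac1{4t}\Big)\le\Big(1-\frac1t\Big)+\frac1{2t}.
\]
Lemma~\ref{lem:minty} and \eqref{eq:stormstep} give
\begin{equation}\label{eq:stormres}
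\max\big\{\rms{\bz_t-\bz^\star},\ \gamma_{t-1}\rms{\bh_t}\big\}
\le\rms{\by_t}+\rms{\be_{t-1}}+R\le\Big(q_{t-1}+\frac3{16}\Big)U\le\frac{19}{16}U.
\end{equation}
In particular, $\rms{\bz_t-\bz_0}\le\frac54U$. With $\zeta_t(\bx)=\gtil(\bx,\xi_t)-G(\bx)$, the update of $\bv_t$ reads
\[
\be_t=\frac{\be_{t-1}}\theta+\bN_t,\qquad
\bN_t=\frac{\zeta_t(\bz_t)+t\big(\zeta_t(\bz_t)-\zeta_t(\bz_{t-1})\big)}{H\sqrt{t+1}}.
\]
Here $\E_t\bN_t=0$, and the assumptions on the oracle give
\[
\sqrt{t+1}\,\rms{\bN_t}\le\frac{\sigma+\frac54BU+\Lambda U}H\le\Big(\frac1{32}+\frac5{64}+\frac1{128}\Big)U\le\frac U8.
\]
By orthogonality, $\rms{\be_t}^2\le\big(\frac t{t+1}+\frac1{t+1}\big)(U/8)^2$. This is the second bound in \eqref{eq:stormind} at time $t+1$.

For the first bound, write $\bz_t-\bz_0+\gamma_t\bh_t+\be_t=\bp_t+\bN_t$, where $\bp_t=\by_t+(\theta-1)(\gamma_{t-1}\bh_t-\be_{t-1}/\theta)$ is $\mathcal F_t$-measurable. By \eqref{eq:stormstep}--\eqref{eq:stormres},
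\[
\rms{\bp_t}\le q_{t-1}U+(\theta-1)\Big(q_{t-1}+\frac5{16}\Big)U
\le\Big(1-\frac1{4t}+\frac5{32t}\Big)U=\Big(1-\frac3{32t}\Big)U.
\]
Using \eqref{eq:stormstep} and orthogonality again,
\[
(t+1)^2\rms{\bz_{t+1}-\bz_t}^2\le\rms{\bp_t}^2+\rms{\bN_t}^2\le\Big(1-\frac3{32t}+\frac1{64t}\Big)U^2\le U^2.
\]
Thus \eqref{eq:stormind} and \eqref{eq:stormres} hold for all $t\ge1$. The theorem follows from \eqref{eq:stormres}, since $\res(\bz_t)\le\|\bh_t\|$, $\gamma_{t-1}=\sqrt t/H$ and $\frac{19}{16}U\le5\max\{\sigma,4R\}$.
\end{proof}

\section{Deferred Proof for the Gap}\label{app:gap}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Let $\Delta_t=\|\bz_t-\bw_t\|$ and $D=3R+\max_{\bu\in\mathcal U}\|\bu-\bz_0\|$. Fix $\bu\in\mathcal U$. By Lemma~\ref{lem:invariant}, $\|\bw_t-\bu\|\le D$ and $\|\bz_t-\bz_0\|\le3R+\Delta_t$. The vector $\bg_t-G(\bw_t)$ is normal to $Z$ at $\bw_t$, so $\langle G(\bw_t),\bw_t-\bu\rangle\le\langle\bg_t,\bw_t-\bu\rangle$. Hence
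\begin{align*}
\langle G(\bz_t),\bz_t-\bu\rangle
&\le\langle G(\bz_t),\bz_t-\bw_t\rangle+\langle G(\bz_t)-G(\bw_t)+\bg_t,\bw_t-\bu\rangle\\
&\le\big(\|G(\bz_0)\|+3LR+L\Delta_t\big)\Delta_t+D\big(L\Delta_t+\|\bg_t\|\big).
\end{align*}
The right-hand side does not depend on $\bu$, and its expectation is $O(t^{-1/4})$ by Lemmas~\ref{lem:invariant} and~\ref{lem:tracking}.
\end{proof}

\end{document}
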